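# High-Confidence Mixing Times for Networks of Reusable Resources: A Lower Bound and the Value of Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the time that an acyclic Jackson network, started empty, needs to come within total variation distance $\varepsilon$ of its steady state. Capacities and rates are bounded, and flows stay away from zero and from capacity. For $L$ layers and $I$ nodes, Jia, Shi and Shen (2022) give the bound $L(\log T)^2$ at $\varepsilon=2I/T^2$. We determine how far it can be improved. For every such network the time is at most $M+O(L^{2/3}u^{1/3}+u)$, where $u=\log(2I/\varepsilon)$ and $M=\Theta(L)$ is an explicit maximal route weight. We also prove a lower bound, valid for every routing matrix, on the time at which exponential convergence at a given small rate can begin. Suppose further that all routes have equal weight, each node has $w$ replicas chosen uniformly at random, the total demand is $O(w)$, and $\varepsilon$ is below a fixed negative power of $2I$. Then the mixing time is
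$$M+\Theta\big(L^{2/3}(u/w)^{1/3}+\sqrt{Lu}+u\big).$$
Running the replicas as $w$ isolated networks gives the same steady state but loses the factor $w^{-1/3}$.

## 1 Introduction

A firm that experiments with prices on a network of reusable resources, such as a cloud platform, does not observe the steady state of a price immediately. Jia et al. (2022) handle this with a mixing bound for acyclic Jackson networks. They allow each of the $L$ layers $(\log T)^2$ periods to settle, one after another, where $T$ is the horizon. This gives time $L(\log T)^2$ from the empty state with failure probability $2I/T^2$ (their Proposition 3), and twice that time after a price change (their Proposition 4).

In that bound the cost of confidence is multiplied by the depth. Since learning algorithms need very small failure probabilities, we ask what confidence really costs. The answer depends on the routing in a way that cannot be seen from the steady state.

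### 1.1 Main Results and Contributions

Throughout, the network is acyclic, with bounded parameters and with flows away from zero and from capacity (Assumptions 1 and 2). The weight of a node is the derivative of its mean occupancy with respect to its flow. Let $M$ and $\bar M$ be the largest and the average weight of a route, and let $\alpha$ be the total demand rate.

**(a) A lower bound for every routing matrix.** Suppose that the distance to steady state at time $b+t$ is at most $e^{-\theta t}$ for all $t\ge0$, with $\theta$ small. Then $b$ exceeds $\bar M$ by at least a constant times $\bar M(\theta+\sqrt{\theta/\alpha})$, up to an error $O(\log(2I)/\theta)$ (Theorem 1).

**(b) An upper bound with leading term $M$.** The time $L(\log T)^2$ can be replaced by $M+O(L^{2/3}(\log T)^{1/3}+\log T)$. Pooling replicas reduces the correction further (Theorem 2). After a price change whose new rates and routing apply to all customers, time $O(L+\log T)$ suffices (Proposition 4).

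**(c) The exact order of the correction.** For pooled networks with equal route weights and bounded demand per replica, the bounds match at polynomially small $\varepsilon$ (Theorem 3). In particular, the correction in (b) cannot be improved in general. We also obtain two networks with the same steady state whose corrections have different orders (Corollary 1).

These results concern the mixing analysis of Jia et al. (2022). They do not change the leading term of their regret bound.

### 1.2 Literature Review

**Convergence of queueing networks.** Exponential ergodicity of Jackson networks is due to Fayolle et al. (1993). Dieker and Warren (2010) and Ignatiouk-Robert and Tibi (2012) study the asymptotic rate of a fixed network. We need to know when a rate takes effect, uniformly in the size of the network. For reflected Brownian motion, Banerjee and Budhiraja (2020) obtain a polylogarithmic relaxation time under the contraction condition of Blanchet and Chen (2020). That condition does not hold uniformly for long lines of queues. Salez (2022) and Schulman and Sinclair (2026) reduce the mixing of open symmetric exclusion processes to a single random walk. Our single particle moves in a correlated random environment.

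**Second-class particles.** The exponent $2/3$ is the Kardar–Parisi–Zhang exponent. It was proved for constant-rate zero-range processes by Balázs and Komjáthy (2008), and for a class of concave rates by Balázs et al. (2012). Cubic-exponential tails are known in exponential last-passage percolation (Bhatia 2020, Seppäläinen and Shen 2020, Emrah et al. 2021), and as upper bounds for asymmetric exclusion (Landon and Sosoe 2023). For one line of identical single-server queues, the scale $L^{2/3}u^{1/3}$ is the counterpart of those results, and we do not claim it as new. The dependence on $w$ resembles the weakly asymmetric scaling of Balázs et al. (2011).

These works are one-dimensional and rely on the ordering of particles or paths. We allow splitting, merging, overtaking and unequal multi-server nodes.

**Borrowed techniques.** Comparing stationary systems at nearby densities, and changing measure for the lower bound, are ideas of Cator and Groeneboom (2006) and Balázs et al. (2006). Commuting a gradient with a generator follows Chafaï and Joulin (2013). Lemmas 1 and 3 are related to directional convexity (Meester and Shanthikumar 1993) and to a one-dimensional inequality of Balázs and Seppäläinen (2007).

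### 1.3 Organization and General Notation

Section 2 gives the model, Section 3 reduces mixing to one customer, and Sections 4 and 5 state the bounds. All proofs are in the appendix. We write $e_i$ for a unit vector, $\nabla_if(y)=f(y+e_i)-f(y)$, and $\pi f$ or $\pi(f)$ for an expectation under $\pi$.

## 2 Problem Formulation

**Service network.** Fix a price. Node $i\in\mathcal I$, with $|\mathcal I|=I$, has $c_i$ exponential servers of rate $\mu_i$ and an unlimited queue. Put $g_i(n)=\mu_i\min\{n,c_i\}$. External customers reach node $i$ at Poisson rate $a_i$, and $\alpha=\sum_ia_i$. After service at $i$, a customer moves to $j$ with probability $p_{ij}$ and leaves with probability $p_{i0}$. With $P=(p_{ij})$ and $G=\sum_{k\ge0}P^k$, the row vector of flows is $\lambda=aG$. A *route* is a sequence of nodes that a customer follows from entry to exit with positive probability.

**Assumption 1.** The routing graph is acyclic, and its longest route has $L$ nodes.

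**Assumption 2.** For a constant $K\ge2$ and all $i$, we have $c_i\le K$, $\mu_i\le K$ and $1/K\le\lambda_i\le c_i\mu_i-1/K$.

Both assumptions are in force in every statement. They imply $0\le G_{ij}\le1$ and $1/K\le\alpha\le K^2I$. The positive constants $C,C_0,\kappa,\theta_0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $K$. The values of $C$ and $\kappa$ may change between lines.

**Steady state.** Let $\nu_{i,\beta}(n)\propto\beta^n/(g_i(1)\cdots g_i(n))$, and let $n_i(\beta)$ be its mean. For a vector $\beta$, put $\pi_\beta=\bigotimes_i\nu_{i,\beta_i}$. By Jackson (1957), the occupancy process $Y_t$ has stationary law $\pi=\pi_\lambda$.

**Weights.** The weight of node $i$ is $m_i=n_i'(\lambda_i)$, which equals $\mu_i/(\mu_i-\lambda_i)^2$ when $c_i=1$. Define
$$M=\max_{\text{routes}}\sum_{i\in\text{route}}m_i,\qquad \bar M=\frac1\alpha\sum_i\lambda_im_i .$$
Thus $\bar M$ is the mean weight of a customer's route. The network is *balanced* if all routes have equal weight, so that $\bar M=M$.

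**Pools.** The network is *$w$-pooled* if its nodes split into pools of size $w$ such that $a_i,c_i,\mu_i$ depend only on the pool of $i$, and $p_{ij}$ depends only on the pools of $i$ and $j$. A customer entering a pool therefore picks a replica uniformly. Every network is $1$-pooled.

**Performance measures.** Let $d(t)=\|\mathbb P_0(Y_t\in\cdot)-\pi\|_{\rm TV}$, which is nonincreasing. Define the mixing time and the *burn-in time for rate $\theta$* by
$$t_{\rm mix}(\varepsilon)=\inf\{t:d(t)\le\varepsilon\},\qquad B(\theta)=\inf\{b\ge0:\ d(b+t)\le e^{-\theta t}\ \ \forall t\ge0\}.$$
Every coupling with a stationary copy fails at time $t$ with probability at least $d(t)$. Our upper bounds come from an explicit coupling, so the results also apply to the probability of "reaching the steady state". Finally, put
$$\chi_w(\theta)=\theta+\sqrt{\theta/w},\qquad \Delta_w(u)=L^{2/3}(u/w)^{1/3}+\sqrt{Lu}+u.$$

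## 3 The Marginal Customer

Add one customer of lowest preemptive priority. At node $i$ it completes service at rate $\mu_i\mathbf 1\{Y_{t,i}<c_i\}$. It is routed by $P$ and does not affect $Y$. Let $\tau$ be its exit time. We write $\mathbb P_{y,i}$ when it starts at $i$ and $Y_0=y$, and $\mathbb P_{\pi,i}$ when $Y_0\sim\pi$. Without subscripts, $Y_0\sim\pi$ and the starting node is drawn independently with probabilities $a_i/\alpha$. Put $\sigma(t)=\mathbb P(\tau>t)$.

**Proposition 1.** For all $t\ge0$,
$$d(t)\le\alpha\int_t^\infty\sigma(s)\,ds\qquad\text{and}\qquad\sigma(t)\le CI\sqrt{d(t)}.$$

## 4 Lower Bound

Two effects delay the marginal customer. Its time at each node is random, and a temporary surge in demand can travel with it through the network.

**Proposition 2.** For $0<\theta\le\theta_0$, $0<\eta\le1/(2K^3)$ and $t\ge0$,
$$\mathbb Ee^{\theta\tau}\ge\exp\{\theta\bar M(1+\kappa\theta)\},\tag{1}$$
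$$\int_0^\infty\sqrt{\sigma(t+r)}\;e^{\eta^2\alpha r/2}\,dr\ge\bar M(1+\kappa\eta)-t.\tag{2}$$

**Theorem 1.** For every network and $0<\theta\le\theta_0$,
$$B(\theta)\ge\bar M+\kappa\bar M\chi_\alpha(\theta)-\frac{C\log(2I)}\theta .$$

## 5 Matching Upper Bounds

The main step is an exponential moment bound. We prove it by adding a thin stream of demand at one pool and then moving the stream's entry point downstream. No layer has to wait for the previous one to mix.

**Proposition 3.** In a $w$-pooled network, for every node $i$ and $0<\theta\le\theta_0$,
$$\mathbb E_{\pi,i}e^{\theta\tau}\le\exp\{\theta(M+CL\chi_w(\theta))\}.$$

**Theorem 2.** In a $w$-pooled network, for $0<\theta\le\theta_0$ and $0<\varepsilon<1$,
$$B(\theta)\le M+CL\chi_w(\theta)+\frac{\log(\alpha/\theta)}\theta,\qquad t_{\rm mix}(\varepsilon)\le M+C\Delta_w\Big(\log\frac{2I}\varepsilon\Big).$$

Taking $w=1$ and $\varepsilon=2I/T^2$ gives the bound in contribution (b). Now consider balanced networks with a given $M$ and demand of order $w$. By Theorems 1 and 2, pooling attains the smallest possible order of $B(\theta)-M$ among them, apart from the logarithmic terms.

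**Theorem 3.** Suppose that the network is balanced and $w$-pooled, with $\alpha\le Kw$. For all $0<\varepsilon\le(2I)^{-C_0}$, with $u=\log(1/\varepsilon)$,
$$M+\kappa\Delta_w(u)\le t_{\rm mix}(\varepsilon)\le M+C\Delta_w(u).$$

There are two natural ways to scale up a network by a factor $w$. The *isolated* version runs $w$ independent copies. In the *pooled* version, a customer sent to node $j$ picks one of its $w$ copies uniformly. Both have the same flows, the same $\pi$ and the same $M$.

**Corollary 1.** Scale up a balanced network with total demand at most $K$, and let $I$ be the resulting number of nodes. For $0<\varepsilon\le(2I)^{-C_0}$ and $u=\log(1/\varepsilon)$,
$$t_{\rm mix}^{\rm isolated}(\varepsilon)=M+\Theta(L^{2/3}u^{1/3}+u),\qquad t_{\rm mix}^{\rm pooled}(\varepsilon)=M+\Theta(\Delta_w(u)).$$

For price changes we obtain an upper bound without a sharp leading constant.

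**Proposition 4.** Let two prices satisfy Assumptions 1 and 2 on the same nodes, and let $L$ refer to the new price. Start in the old steady state, and apply the new rates and routing to all customers from time $0$. Then, for $0<\varepsilon<1$, the distance to the new steady state is at most $\varepsilon$ at all times $t\ge C(L+\log(2I/\varepsilon))$.

## 6 Conclusion

Depth and confidence contribute additively to the order of the mixing time. For balanced pooled networks with bounded demand per replica, we found the leading term and the order of the correction at high confidence. We have not tracked the constants in heavy traffic. Matching corrections for unbalanced networks, and for $\varepsilon$ of constant order, are also left open.

# Appendix

## A Summary of Major Notation

| Symbol | Meaning |
|---|---|
| $\mathcal L$, $\mathcal P_t$ | generator and semigroup of $Y$ |
| $\phi_t(y)$ | $\mathbb E_y\sum_iY_{t,i}$, the expected population at time $t$ |
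| $\Gamma(t)$ | $\pi\phi_0-\phi_t(0)$, the population deficit from the empty state |
| $D_if$ | $\nabla_if-\sum_{j\in\mathcal I}p_{ij}\nabla_jf$ |
| $\gamma_i(y)$ | $\mu_i\mathbf 1\{y_i<c_i\}$, the service rate of the marginal customer |
| $Q(y)$ | $\operatorname{diag}(\gamma(y))(P-\mathrm{Id})$, its rate matrix |

## B Illustrative Example

Take a line of $L$ single-server nodes with $\mu=1$ and $\lambda=0.9$. An ordinary customer spends $10L$ periods in the system on average, whereas $M=100L$.

Scale the line up by $w=\lceil L^\zeta\rceil$ with $0\le\zeta\le1$, and let $\varepsilon$ be a fixed, sufficiently large negative power of $L$. Up to logarithmic factors, the time needed beyond $100L$ is $L^{2/3}$ for isolated lines and $L^{\max\{(2-\zeta)/3,\,1/2\}}$ for pooled lines. The gain saturates at about $\sqrt L$ replicas.

The reason is that a surge in one isolated line stays with the customer it delays. In a pooled network that surge is spread over all replicas at the next layer.

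## C Technical Results in Section 3

The generator is
$$\mathcal Lf(y)=\sum_ia_i\nabla_if(y)-\sum_ig_i(y_i)D_if(y-e_i),$$
where terms with coefficient zero are omitted. Rates are bounded, test functions grow polynomially, and stationary laws have geometric tails. This justifies the exchanges of sums and derivatives below.

We use two identities. First, let $v\ge0$ be extra demand that keeps the network stable. Then $\pi'=\pi_{\lambda+vG}$ is stationary for $\mathcal L'=\mathcal L+\sum_iv_i\nabla_i$, so
$$\pi'(\mathcal Lf)=-\sum_iv_i\,\pi'(\nabla_if).\tag{3}$$
Second, for $x\in\mathbb Z_+^I$,
$$\mathcal L[f(\cdot+x)](y)=(\mathcal Lf)(y+x)+\sum_i\big(g_i(y_i+x_i)-g_i(y_i)\big)D_if(y+x-e_i).\tag{4}$$

**Lemma 1.** Let $\dot U_t=U_tQ(Y_t)$ with $U_0=\mathrm{Id}$.

(a) If $\nabla f$ is bounded, then $\nabla\mathcal P_tf(y)=\mathbb E_y[U_t\nabla f(Y_t)]$. In particular, $\nabla_i\phi_t(y)=\mathbb P_{y,i}(\tau>t)$.

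(b) $D_i\phi_t\ge0$.

(c) The matrix $H_t(y)=(\nabla_i\nabla_j\phi_t(y))_{i,j}$ is positive semidefinite and has nonnegative entries.

(d) $\nabla_i\phi_t(y)$ is nondecreasing in the demand vector $a$.

**Proof of Lemma 1.** The discrete product rule gives
$$\nabla_i\mathcal Lf=\mathcal L\nabla_if-\gamma_iD_if,\tag{5}$$
that is, $\nabla\mathcal Lf=(\mathcal L+Q)\nabla f$. The Feynman–Kac formula gives (a), since $U_t$ is the substochastic transition matrix of the marginal customer given $Y$.

The vector $h_t=(\mathrm{Id}-P)\nabla\phi_t$ solves
$$\partial_th_t=\mathcal Lh_t+(P-\mathrm{Id})\operatorname{diag}(\gamma)h_t,\qquad h_0=(p_{i0})_i\ge0.$$
The matrix in this equation is bounded and nonnegative off the diagonal, so positivity is preserved. This is (b).

Applying $\nabla_j$ to (5) yields
$$\partial_tH_t=\mathcal LH_t+QH_t+H_tQ^\top+A_t,\qquad H_0=0,$$
where $A_t(y)$ is diagonal with entries $\mu_i\mathbf 1\{y_i=c_i-1\}D_i\phi_t(y+e_i)\ge0$. Hence
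$$H_t(y)=\mathbb E_y\int_0^tU_sA_{t-s}(Y_s)U_s^\top ds,$$
which proves (c).

For demand $a+v$, Duhamel's formula gives $\phi'_t-\phi_t=\int_0^t\mathcal P'_{t-s}(\sum_jv_j\nabla_j\phi_s)\,ds$. The integrand is nondecreasing in $y$ by (c) and (a). This is (d). Q.E.D.

**Lemma 2.** Fix a node and drop its index. For $0<\beta<c\mu$ there is a function $R_\beta\ge1/\mu$ such that
$$\partial_\beta\nu_\beta(h)=\nu_\beta(R_\beta\nabla h)$$
for all $h$ of polynomial growth. The value $R_\beta(k)$ is smooth in $\beta$, nondecreasing in both $k$ and $\beta$, and affine in $k\ge c-1$ with slope $1/(c\mu-\beta)$. Moreover, $n'(\beta)=\nu_\beta(R_\beta)$ and $n''(\beta)>0$.

**Proof of Lemma 2.** Consider the isolated $M/M/c$ queue with arrival rate $\beta$, and let $N\sim\nu_\beta$. By exponential ergodicity, $F=\int_0^\infty(\phi_t-n(\beta))\,dt$ converges and solves $-\mathcal LF(k)=k-n(\beta)$. Set $R_\beta=\nabla F$. By Lemma 1(a), $R_\beta(k)$ is the mean exit time of a marginal customer who finds $k$ others present. It is at least $1/\mu$, and it is monotone by Lemma 1(c,d).

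For $k\ge c-1$, a marginal customer who finds $k+1$ others receives no service until their number falls to $k$. This takes mean time $1/(c\mu-\beta)$, which gives the slope.

Differentiation and detailed balance give
$$\beta\,\partial_\beta\nu_\beta(h)=\operatorname{Cov}(N,h(N))=\nu_\beta(-h\mathcal LF)=\beta\,\nu_\beta(R_\beta\nabla h).$$
Taking $h=\mathbf 1\{\cdot>k\}$ shows smoothness. Taking $h(k)=k$ gives $n'$, and then $n''=\nu_\beta(\partial_\beta R_\beta+R_\beta\nabla R_\beta)>0$. Q.E.D.

The parameters with $c,\mu\le K$ and $1/K\le\beta\le c\mu-1/(2K)$ form a compact set. Hence there is $z=z(K)>1$ such that, throughout this set,
$$\mu\nu_\beta(0)\ge\kappa,\qquad \kappa\le n''(\beta)\le C,\qquad \mathbb E\big[(1+R_\beta(N))z^N\big]\le C.\tag{6}$$
In particular, $1/K\le m_i\le C$ and $L/K\le M\le CL$.

**Lemma 3.** Suppose that $\nabla f$ is bounded and nonnegative, and that $(\nabla_i\nabla_jf(y))_{i,j}$ is positive semidefinite for every $y$. Then $\beta\mapsto\pi_\beta f$ is nondecreasing and convex on $\prod_i(0,c_i\mu_i)$. Its partial derivatives are $\pi_\beta(R_i\nabla_if)$, where $R_i=R_{i,\beta_i}(y_i)$.

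**Proof of Lemma 3.** Lemma 2 gives the first derivatives. It also gives $\partial_i\partial_j\pi_\beta f=\pi_\beta(R_iR_j\nabla_i\nabla_jf)$ for $i\ne j$, and
$$\partial_i^2\pi_\beta f=\pi_\beta\big(R_i^2\nabla_i^2f\big)+\pi_\beta\big((\partial_{\beta_i}R_i)\nabla_if+R_i(\nabla_iR_i)\nabla_if(\cdot+e_i)\big).$$
The last expectation is nonnegative. The Hessian in $\beta$ is thus an average of positive semidefinite matrices plus a nonnegative diagonal matrix. Q.E.D.

**Proof of Proposition 1.** Since each $g_i$ is nondecreasing, the standard coupling keeps the copy started empty below a stationary copy. When they differ, their populations differ by at least one. Hence $d(t)\le\Gamma(t)$. Domination and ergodicity give $\Gamma(t)\to0$. By the backward equation at $y=0$ and Lemma 1(c),
$$d(t)\le\Gamma(t)=\int_t^\infty\sum_ia_i\nabla_i\phi_s(0)\,ds\le\alpha\int_t^\infty\sigma(s)\,ds.\tag{7}$$

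Conversely, the product form and the monotonicity of $\phi_t$ give
$$\lambda_i\pi(\nabla_i\phi_t)=\pi\big(g_i(y_i)[\phi_t(y)-\phi_t(y-e_i)]\big)\le K^2\,\pi\big(\phi_t-\phi_t(0)\big)=K^2\Gamma(t).$$
Thus $\sigma(t)\le K^3\Gamma(t)$. Finally, by (6),
$$\Gamma(t)=\sum_i\sum_{k\ge1}\big[\pi(y_i\ge k)-\mathbb P_0(Y_{t,i}\ge k)\big]\le I\sum_{k\ge1}\min\{d(t),Cz^{-k}\}\le CI\sqrt{d(t)}.$$
Q.E.D.

## D Technical Results in Section 4

**Proof of Proposition 2.**

**Random service.** Put $\sigma_i(t)=\pi(\nabla_i\phi_t)$. Identity (3) with $v=\delta e_i$ gives
$$\pi'\phi_t=\pi'\phi_0-\delta\int_0^t\pi'(\nabla_i\phi_s)\,ds.$$
Differentiating at $\delta=0$ with Lemma 3, we obtain
$$s_i(t):=\sum_jG_{ij}\,\pi(R_j\nabla_j\phi_t)=\sum_jG_{ij}m_j-\int_0^t\sigma_i(s)\,ds.$$
Since $s_i\ge0$, every $\sigma_i$ is integrable. Therefore $\nabla_j\phi_t\downarrow0$ pointwise and $s_i(t)\to0$. It follows that $s_i(t)=\int_t^\infty\sigma_i$.

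Both $R_i$ and $\nabla_i\phi_t$ are nondecreasing in $y_i$. Chebyshev's association inequality in that coordinate gives
$$s_i(t)-\sum_jp_{ij}s_j(t)=\pi(R_i\nabla_i\phi_t)\ge m_i\sigma_i(t).\tag{8}$$
Let $F_i=\mathbb E_{\pi,i}e^{\theta\tau}\in[1,\infty]$. By Tonelli's theorem,
$$F_i=1+\theta\int_0^\infty e^{\theta t}\sigma_i(t)\,dt=1+\theta s_i(0)+\theta^2\int_0^\infty e^{\theta t}s_i(t)\,dt.$$
Thus (8) implies $F_i\ge p_{i0}+\sum_jp_{ij}F_j+\theta m_iF_i$. Substituting this inequality into itself twice gives, for small $\theta_0$,
$$F_i\ge(1+\theta m_i+\theta^2m_i^2)\Big(p_{i0}+\sum_jp_{ij}F_j\Big)\ge e^{\theta m_i(1+\kappa\theta)}\Big(p_{i0}+\sum_jp_{ij}F_j\Big).$$
Iterating along routes and applying Jensen's inequality to the route weight proves (1).

**A surge in demand.** Take $v=\eta a$, so that $\pi'=\pi_{(1+\eta)\lambda}$. These flows lie in the range of (6). By (3), the bound $\nabla_i\phi_s\le1$ and the bound $n_i''\ge\kappa$,
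$$\pi'\phi_t-\pi\phi_t\ge\sum_i\big[n_i((1+\eta)\lambda_i)-n_i(\lambda_i)\big]-\eta\alpha t\ge\eta\alpha\big[\bar M(1+\kappa\eta)-t\big].\tag{9}$$

We now compute the left side by switching on the surge for a time $r$. Since $\pi\mathcal L=0$,
$$\frac d{dr}\pi\mathcal P'_r\phi_t=\eta\sum_ia_i\,\pi(\nabla_i\mathcal P'_r\phi_t)=\eta\alpha\,q(r).$$
By Lemma 1(a), $q(r)$ is the probability that $\tau>r+t$ when $Y_0\sim\pi$ and demand is $(1+\eta)a$ on $[0,r]$ and $a$ afterwards. The density $d\pi/d\pi'$ is bounded, so ergodicity gives $\pi\mathcal P'_r\phi_t\to\pi'\phi_t$. Hence
$$\pi'\phi_t-\pi\phi_t=\eta\alpha\int_0^\infty q(r)\,dr.\tag{10}$$

The likelihood ratio of the surge is $(1+\eta)^{N_r}e^{-\eta\alpha r}$, where $N_r$ counts external arrivals in $[0,r]$. Its second moment under the original law is $e^{\eta^2\alpha r}$. The Cauchy–Schwarz inequality gives $q(r)\le\sqrt{\sigma(t+r)}\,e^{\eta^2\alpha r/2}$. Together with (9) and (10), this proves (2). Q.E.D.

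**Proof of Theorem 1.** Suppose that $d(b+t)\le e^{-\theta t}$ for all $t\ge0$. By Proposition 1, the time $b'=b+2\log(CI)/\theta$ satisfies
$$\sigma(b'+r)\le e^{-\theta r/2}\qquad(r\ge0).$$
Hence $\mathbb Ee^{\theta\tau/4}\le2e^{\theta b'/4}$, and (1) gives $b'\ge\bar M(1+\kappa\theta)-3/\theta$.

Next take $\eta=\sqrt{\theta/(4\alpha)}$, which is admissible for small $\theta_0$ because $\alpha\ge1/K$. At $t=b'$, the integral in (2) is at most $8/\theta$. Hence $b'\ge\bar M(1+\kappa\sqrt{\theta/\alpha})-8/\theta$. Averaging the two bounds completes the proof. Q.E.D.

## E Technical Results in Section 5

**Proof of Proposition 3.** Put $\delta=\sqrt{\theta/w}$ and $\chi=\theta+\delta$. Note that $\theta/(\delta w)=\delta$. We take $\theta_0$ small enough that $\delta\le1/(2K)$.

**A truncated functional.** Fix $t_*<\infty$. No constant below depends on it. With $\bar\phi_t=\phi_t-\pi\phi_0$, define
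$$f=\bar\phi_0+\theta\int_0^{t_*}e^{\theta t}\bar\phi_t\,dt,\qquad f_i(y)=\nabla_if(y)=\mathbb E_{y,i}e^{\theta\min\{\tau,t_*\}}.$$
Then $\pi f=0$. By Lemma 1, each $f_i$ is bounded and nondecreasing, and Lemma 3 applies to $f$. Integration by parts gives
$$\mathcal Lf=\mathcal L\phi_0-\theta f+\omega,\qquad \mathcal L\phi_0(y)=\alpha-\sum_jp_{j0}g_j(y_j),\tag{11}$$
where $\omega=\theta e^{\theta t_*}\bar\phi_{t_*}$ is nondecreasing and $\pi\omega=0$.

**Extra demand at one pool.** For pools $S,S'$, set $p_{SS'}=wp_{ij}$ and $p_{S0}=p_{i0}$, where $i\in S$ and $j\in S'$. This defines an acyclic routing of pools, and
$$\mathbf 1_SG=\mathbf 1_S+\sum_{S'}p_{SS'}\mathbf 1_{S'}G.\tag{12}$$
The entry $(\mathbf 1_SG)_j$ is the probability that a customer starting in $S$ visits the pool of $j$. It is at most $1$, and it equals $1$ on $S$.

Let $\pi^S=\pi_{\lambda+\delta\mathbf 1_SG}$, to which (6) applies. Fix $i\in S$, let $N\sim\nu_{i,\lambda_i+\delta}$, and define
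$$F_S=1+\frac\theta{\delta w}\pi^Sf,\qquad V(k)=\pi^S\big(f_i(\cdot+ke_i)\big).$$
By symmetry, $\pi^Sf_j=V(0)$ for all $j\in S$. Apply (3) to $f$ and to $\phi_0$ in (11). This gives $-\delta wV(0)=-\delta w-\theta\pi^Sf+\pi^S\omega$. Since $\pi^S$ stochastically dominates $\pi$, we conclude that
$$\pi f_i\le V(0)\le F_S.\tag{13}$$

**Extra customers at one node.** We claim that
$$V(k)\le V(0)(1+C\chi z^k)\qquad(k\ge0).\tag{14}$$
The function $\hat f=p_{i0}+\sum_jp_{ij}f_j$ is the same for all nodes of $S$. By Lemma 1(b), $f_j-\hat f=D_jf-p_{j0}\ge0$ for every $j\in S$. Put
$$\psi(n)=\pi^S(f_i-\hat f\mid y_i=n)\ge0.$$

For $k\ge1$, let $\varphi=f(\cdot+ke_i)-f$, so that $\pi^S\varphi=\sum_{n<k}V(n)$. By (4), (11) and the monotonicity of $\omega$,
$$\mathcal L\varphi(y)\ge-\theta\varphi(y)+\big(g_i(y_i+k)-g_i(y_i)\big)\,(f_i-\hat f)\big(y+(k-1)e_i\big).$$
Integrate against $\pi^S$ and use (3) on the left. In the last term, keep only the event $y_i=0$, on which the coefficient is at least $\mu_i$. Since $\pi^S$ is a product measure, (6) yields
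$$\delta\sum_{j\in S}\pi^S\big(f_j(\cdot+ke_i)-f_j\big)+\kappa\,\psi(k-1)\le\theta\sum_{n<k}V(n).\tag{15}$$

Both terms on the left of (15) are nonnegative. Keeping the second gives $\psi(k)\le C\theta\sum_{n\le k}V(n)$ for all $k\ge0$. For the first, the inequality $f_j\ge\hat f$ gives
$$\pi^S\big(f_j(\cdot+ke_i)\big)\ge V(k)-\mathbb E\psi(N+k)\qquad\text{for each of the $w$ nodes }j\in S.$$
This is where pooling gains the factor $w$. Combining the two bounds,
$$V(k)\le V(0)+\frac\theta{\delta w}\sum_{n<k}V(n)+C\theta\,\mathbb E\sum_{n\le N+k}V(n).$$
Let $V^*=\sup_kV(k)z^{-k}$, which is finite because $f_i\le e^{\theta t_*}$. By (6), $V(k)\le V(0)+C\chi V^*z^k$. Hence $V^*\le V(0)+C\chi V^*$, and $V^*\le2V(0)$ for small $\theta_0$. This proves (14).

**Moving the demand downstream.** The function $h(n)=\pi^S(f_i\mid y_i=n)$ is nondecreasing, so $h(n)\le\mathbb Eh(N+n)=V(n)$. With $R_i$ evaluated at flow $\lambda_i+\delta$, (14), (6) and (13) give
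$$\pi^S(R_if_i)\le\mathbb E[R_i(N)V(N)]\le\big(n_i'(\lambda_i+\delta)+C\chi\big)V(0)\le(m_i+C\chi)F_S.\tag{16}$$

Let $\beta=\lambda+\delta\mathbf 1_SG-\delta\mathbf 1_S$. We use the convexity in Lemma 3 twice. The tangent inequality at $\lambda+\delta\mathbf 1_SG$, together with (16), gives
$$\pi^Sf-\pi_\beta f\le\delta w(m_i+C\chi)F_S.$$
By (12), $\beta$ is the convex combination of $\lambda$ and the vectors $\lambda+\delta\mathbf 1_{S'}G$ with weights $p_{S0}$ and $p_{SS'}$. Since $\pi f=0$,
$$\pi_\beta f\le\sum_{S'}p_{SS'}\,\pi^{S'}f.$$
Adding these inequalities and multiplying by $\theta/(\delta w)$, we obtain
$$\big(1-\theta(m_i+C\chi)\big)F_S\le p_{S0}+\sum_{S'}p_{SS'}F_{S'}.$$

For $0\le x\le1/2$ we have $(1-x)^{-1}\le e^{x+x^2}$. Since $\theta\le\chi$, it follows that
$$F_S\le e^{\theta(m_i+C\chi)}\Big(p_{S0}+\sum_{S'}p_{SS'}F_{S'}\Big).$$
Every path from $S$ to the exit has at most $L$ nodes and weight at most $M$. Iteration therefore gives $F_S\le e^{\theta(M+CL\chi)}$. Now use (13) and let $t_*\to\infty$. Q.E.D.

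**Proof of Theorem 2.** Proposition 3, Markov's inequality and (7) give
$$d(t)\le\Gamma(t)\le\frac\alpha\theta\exp\{\theta(M+CL\chi_w(\theta)-t)\}.\tag{17}$$
This proves the bound on $B(\theta)$. For $u\ge\log(2I)$, choose
$$\theta_u=\min\big\{\theta_0,\ \sqrt{u/L},\ w^{1/3}(u/L)^{2/3}\big\}.$$
Direct substitution shows that
$$\frac u{\theta_u}=\Theta(\Delta_w(u)),\qquad L\chi_w(\theta_u)\le\frac{2u}{\theta_u},\qquad L\chi_w(\theta_u)\ge\frac u{\theta_u}\ \text{ if }\theta_u<\theta_0.\tag{18}$$
Also $\alpha/\theta_u\le CIL\le CI^2$. Hence, for a constant $C_1$,
$$d(M+t)\le\exp(C_1u-\theta_ut)\qquad(t\ge0).\tag{19}$$
Take $u=\log(2I/\varepsilon)$ and $t=(C_1+1)u/\theta_u$. Q.E.D.

**Proof of Theorem 3.** We take $C_0\ge1$. Then $\log(2I/\varepsilon)\le2u$, and Theorem 2 gives the upper bound. For the lower bound, let $s\ge0$ satisfy $d(M+s)\le e^{-u}$.

**From one confidence level to all.** Put $\theta=\theta_u/(C_1+1)$. For $0\le t\le u/\theta$, monotonicity gives $d(M+s+t)\le e^{-u}\le e^{-\theta t}$. For $t\ge u/\theta$, (19) gives the same bound. Thus $B(\theta)\le M+s$. Since $\bar M=M\ge L/K$ and $\alpha\le Kw$, Theorem 1 yields
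$$s\ge\kappa L\chi_w(\theta_u)-\frac{C\log(2I)}{\theta_u}.\tag{20}$$

**The case $\theta_u<\theta_0$.** By (18) and (20), $s\ge(\kappa u-C\log(2I))/\theta_u$.

**The case $\theta_u=\theta_0$.** Now (20) reads $s\ge\kappa L-C\log(2I)$. The marginal customer is served at rate at most $K$, so $\sigma(t)\ge e^{-Kt}$. Proposition 1 gives $e^{-K(M+s)}\le CIe^{-u/2}$, and hence
$$s\ge\frac u{2K}-CL-C\log(2I).$$
A convex combination of these two inequalities, with weights depending only on $K$, cancels $L$. We again obtain $s\ge(\kappa u-C\log(2I))/\theta_u$.

Since $u\ge C_0\log(2I)$, a large $C_0$ gives $s\ge\kappa\Delta_w(u)$ in both cases. In particular $s=0$ is impossible, and $t_{\rm mix}(\varepsilon)\ge M+\kappa\Delta_w(u)$. Q.E.D.

**Proof of Corollary 1.** Theorem 3 applies to the pooled version. For the isolated version, Theorem 2 with $w=1$ gives the upper bound. Projection onto one copy does not increase total variation distance, so Theorem 3 for that copy gives the lower bound. Finally, $\sqrt{Lu}\le\max\{L^{2/3}u^{1/3},u\}$. Q.E.D.

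**Proof of Proposition 4.** All notation refers to the new price. Put $u=\log(2I/\varepsilon)$.

**Initial workload.** Since $\lambda P\le\lambda$ and $P^L=0$, we have $\sum_jG_{ji}\le K(\lambda G)_i\le KL\lambda_i\le K^3L$. The coordinates of $Y_0$ are independent and satisfy (6). As $G_{ji}\le1$, Jensen's inequality gives
$$\mathbb Ez^{(Y_0G)_i}\le\prod_j\big(\mathbb Ez^{Y_{0,j}}\big)^{G_{ji}}\le e^{CL}.$$
By a union bound, there is $s=C(L+u)$ such that $\max_i(Y_0G)_i\le s/(2K)$ with probability at least $1-\varepsilon/2$. Fix such a state $y$. Let $v=y/s$ and $\pi'=\pi_{\lambda+vG}$. The network with demand $a+v$ has the same $L$ and satisfies Assumption 2 with constant $2K$.

**Replacing initial customers by arrivals.** Let $Z_r$ be a vector of independent Poisson processes with rates $v$. For fixed $t$, put $F(r)=\mathbb E\,\pi'\big(\phi_{t+r}(\cdot+Z_r)\big)$. By (4) for $\mathcal L'$ and Lemma 1(b),
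$$\frac{dF}{dr}=\mathbb E\,\pi'\big((\mathcal L'\phi_{t+r})(\cdot+Z_r)\big)\le\mathbb E\,\pi'\big(\mathcal L'[\phi_{t+r}(\cdot+Z_r)]\big)=0.$$
The function $\phi_{t+s}$ is nondecreasing and convex in each coordinate, and $\mathbb EZ_s=y$. Jensen's inequality, applied one coordinate at a time, gives
$$\phi_{t+s}(y)\le\mathbb E\phi_{t+s}(Z_s)\le F(s)\le F(0)=\pi'\phi_t.$$

Since $1\ge\nabla_i\phi_r\downarrow0$ and $\Gamma(r)\to0$, we have $\pi'\phi_r\to\pi\phi_0$. Use (3), then Lemma 1(d) and Proposition 3 for demand $a+v$ with $w=1$ and a fixed small $\theta$. As $\sum_iv_i\le I$,
$$\pi'\phi_t-\pi\phi_0=\sum_iv_i\int_t^\infty\pi'(\nabla_i\phi_r)\,dr\le CIe^{CL-\kappa t}.$$

**Coupling.** The copies started from $y$ and from $\pi$ both dominate the copy started empty. Their total variation distance at time $t+s$ is therefore at most
$$\phi_{t+s}(y)-\phi_{t+s}(0)+\Gamma(t+s)\le\pi'\phi_t-\pi\phi_0+2\Gamma(t+s)\le CIe^{CL-\kappa t},$$
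where we used (17). This is at most $\varepsilon/2$ once $t\ge C(L+u)$. Averaging over $Y_0$ completes the proof. Q.E.D.
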